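# Monotone Nonlinear Integral Equations of the First Kind: Automatic Hölder Stability and Finite Dimensional Lavrentiev Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask what monotonicity, the standing hypothesis of Lavrentiev regularization, implies for an integral operator $F(x)=\int_\Omega \mathbf k(s,x(s))\,ds$. The kernel takes values in a Hilbert space $X$ and is twice continuously differentiable in the unknown. We suppose that $F$ is monotone on a ball in a dense space of bounded functions on which smooth multipliers act. We prove that, near the centre of the ball,
$$\langle F(x)-F(y),x-y\rangle\ge c\,\|x-y\|_{L^2(E)}^4$$
for every compact set $E$ on which the second derivative of the kernel at the centre does not vanish. The exponent 4 is independent of the kernel, the dimension and the space, and it is sharp. Consequently, an operator of this class that is monotone in $L^2$ on an $L^\infty$ ball is affine there. If $X$ itself consists of bounded functions and the initial guess is close to the solution, the projected Lavrentiev method, on fine enough subspaces, has $L^2(E)$ error $O(\delta^{1/4})$ without any source condition. Under a smoothness condition of Sobolev type we also obtain rates in $X$. Examples show that no method improves these rates over the whole class.

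**Index Terms**—monotone operator, Urysohn operator, conditional stability, Lavrentiev regularization, projection method, balancing principle.

## I. INTRODUCTION

Let $X$ be a real Hilbert space, and let $\hat x$ solve
$$F(x)=f, \tag{1}$$
where $F$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ on its domain. The data $f^\delta$ satisfy $\|f-f^\delta\|\le\delta$. Given an initial guess $x_0$ and an orthogonal projection $P_h$ of finite rank, the projected Lavrentiev method solves
$$P_h[F(x)+\alpha(x-x_0)-f^\delta]=0,\qquad x\in R(P_h). \tag{2}$$

In [1], George and Pareth solved (2) by a two step Newton iteration and selected $\alpha$ by the balancing principle [2]. As in [3], [4], their error bound rests on a range invariance condition for $F'$ and a source condition $x_0-\hat x=\varphi(F'(\hat x))v$. Later authors used variational source conditions [5], [6], or conditional stability and uniform monotonicity [7]. Source conditions also underlie the recent work [8]. In each case the relation that produces the rate is a hypothesis.

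The test problem of [1], taken from [4], is $\int_0^1k(t,s)x(s)^3ds=f(t)$ in $L^2(0,1)$. Its monotonicity is checked there only for pointwise ordered pairs. This suggests our question: *which nonlinear integral operators are monotone, and how ill-posed can they be?*

For linear operators there is no limit, since a positive definite kernel may have arbitrarily fast eigenvalue decay. We show that a pointwise nonlinearity under the integral changes this completely. Wherever the kernel is curved, monotonicity improves itself to uniform monotonicity of order four (Theorem 1). No sign condition on the kernel, symmetry of $F'$ or range invariance is needed. This limits how much $F$ can smooth (Theorem 2). It also supplies, for this class of operators, an estimate of the kind assumed in [5]–[7].

The closest results of this type known to us are the degeneracy theorems of Väth [9] for kernels $k(t,s,x(t),x(s))$. They concern the argument $x(t)$, under differentiability, Lipschitz or compactness hypotheses. The idea that nonlinearity suppresses oscillations is familiar from Tartar's work on conservation laws [10]. Our Lemma 1 is a variant of Zarantonello's inequality [11], proved by Minty's device [12]. The step we believe to be new is Lemma 2, which localizes that inequality by averaging over a sphere.

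Section II proves the main inequality, and Section III derives the restrictions on monotone integral operators. Section IV contains error bounds and parameter choices for (2). Section V treats the example of [1] and proves sharpness. Section VI concludes.

## II. THE MAIN INEQUALITY

### A. Setting

Let $\Omega$ be the closure of a bounded Lipschitz domain in $\mathbb R^d$, or the torus $\mathbb T^d$. We write $\|\cdot\|$ for the norm of $X$ and $\|\cdot\|_E$ for that of $L^2(E)$.

**Assumption 1:** $X$ is continuously embedded in $L^2(\Omega)$. The normed space $Y$ is dense in $X$ and continuously embedded in both $X$ and $L^\infty(\Omega)$. Multiplication by each smooth function is bounded on $Y$.

Examples are $X=H^p$, $Y=H^q\cap L^\infty$ with $0\le p\le q$, and $X=Y=H_0^1(0,1)$. Fix a continuous function $u\in X$ and put
$$D_r:=\{u+v:\ v\in Y,\ \|v\|_Y\le r\}.$$

**Assumption 2:** The kernel $\mathbf k:\Omega\times\mathbb R\to X$ and its derivatives $\mathbf k_\tau,\mathbf k_{\tau\tau}$ in the second variable are continuous. The operator
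$$F(x)=\int_\Omega\mathbf k(s,x(s))\,ds$$
is monotone on $D_r$ for some $r>0$.

These two assumptions are in force throughout. In scalar notation, $\mathbf k(s,\tau)$ is the function $t\mapsto k(t,s,\tau)$. Put
$$\kappa(s):=\mathbf k_{\tau\tau}(s,u(s)),\qquad F'(x)a:=\int_\Omega\mathbf k_\tau(s,x(s))a(s)\,ds .$$
Choose $C_F>0$ such that $|\langle F'(z)a,b\rangle|\le C_F\|a\|_Y\|b\|_Y$ for $z\in D_r$ and $a,b\in Y$. By monotonicity, the symmetric form
$$S_z(a,b):=\langle F'(z)a,b\rangle+\langle F'(z)b,a\rangle$$
is positive semidefinite on $Y$. The Cauchy–Schwarz inequality therefore gives
$$|S_z(a,b)|\le2\sqrt{C_F}\,\langle F'(z)a,a\rangle^{1/2}\|b\|_Y. \tag{3}$$

### B. Two lemmas

For $m\in D_{r/2}$ and $\|v\|_Y\le r/2$, define
$$G:=\tfrac12\langle F(m+v)-F(m-v),v\rangle=\frac12\int_{-1}^1\langle F'(m+tv)v,v\rangle\,dt,$$
$$T:=\frac12\int_{-1}^1t\,F'(m+tv)\,dt .$$
Then $0\le G\le C_Fr^2/4$.

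**Lemma 1:** For every $w\in Y$, $\ |\langle Tv,w\rangle|\le4\sqrt{C_FG}\,\|w\|_Y$.

**Proof.** Let $\|w\|_Y=1$. For $0\le t\le1$, put
$$Q_t:=\tfrac12[F(m+tv)+F(m-tv)]-F(m).$$
For $|\sigma|\le r/2$, average the monotonicity inequalities for the two pairs $(m\pm tv,\ m+\sigma w)$. This gives
$$\sigma\langle Q_t,w\rangle\le\tfrac t2\langle F(m+tv)-F(m-tv),v\rangle+\sigma\langle F(m+\sigma w)-F(m),w\rangle\le G+C_F\sigma^2 .$$
Since $\sqrt{G/C_F}\le r/2$, optimizing over $\sigma$ yields $|\langle Q_t,w\rangle|\le2\sqrt{C_FG}$. Integration by parts gives $Tv=Q_1-\int_0^1Q_t\,dt$, and the claim follows. ∎

The vector $Tv$ is an integral over $\Omega$ in which different regions may cancel. The next lemma shows that the bound survives the insertion of a cutoff.

**Lemma 2:** Let $\chi$ be smooth with $|\chi|\le1/2$. Let $\Lambda\ge1$ bound the sum of the norms of multiplication by $\chi$ and by $\sqrt{1-\chi^2}$ on $Y$. If $\|v\|_Y\le r/(2\Lambda)$, then
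$$|\langle T(\chi v),w\rangle|\le8\Lambda\sqrt{C_FG}\,\|w\|_Y,\qquad w\in Y.$$

**Proof.** Let $\mathbb E$ denote the mean over $\theta$ in the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $\theta\cdot\omega$ is uniformly distributed on $[-1,1]$ for every unit vector $\omega$. Given $\theta\cdot\omega=t$, the mean of $\theta$ is $t\omega$. Hence, for continuous $g:[-1,1]\to X$,
$$\mathbb E\,g(\theta\cdot\omega)=\frac12\int_{-1}^1g(t)\,dt,\qquad \mathbb E[\theta_1g(\theta\cdot\omega)]=\frac{\omega_1}2\int_{-1}^1t\,g(t)\,dt. \tag{4}$$

Put
$$\omega(s):=\big(\chi(s),\sqrt{1-\chi(s)^2},\,0\big),\qquad z_\theta:=m+(\theta\cdot\omega)v .$$
Then $z_\theta\in D_r$. At each $s$, apply (4) to $g(t)=\mathbf k_\tau(s,m(s)+tv(s))$. Fubini's theorem gives, for $a\in Y$,
$$\mathbb E\,F'(z_\theta)a=\frac12\int_{-1}^1F'(m+tv)a\,dt,\qquad \mathbb E[\theta_1F'(z_\theta)a]=T(\chi a).$$

The first identity shows that $\mathbb E\langle F'(z_\theta)v,v\rangle=G$, although $z_\theta$ need not lie on the segment $[m-v,m+v]$. By the second identity, (3) and Jensen's inequality,
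$$|\langle T(\chi v),w\rangle+\langle T(\chi w),v\rangle|=|\mathbb E[\theta_1S_{z_\theta}(v,w)]|\le2\sqrt{C_FG}\,\|w\|_Y .$$
On the segment itself, the same two inequalities give
$$|\langle T(\chi w),v\rangle+\langle Tv,\chi w\rangle|=\Big|\frac12\int_{-1}^1t\,S_{m+tv}(v,\chi w)\,dt\Big|\le2\Lambda\sqrt{C_FG}\,\|w\|_Y .$$
Finally, $|\langle Tv,\chi w\rangle|\le4\Lambda\sqrt{C_FG}\,\|w\|_Y$ by Lemma 1. Combining the three bounds proves the lemma. ∎

### C. Uniform monotonicity

**THEOREM 1:** Let $E\subseteq\Omega$ be compact, with $\kappa(s)\ne0$ for all $s\in E$. Then there are $c>0$ and $r_0\in(0,r/4]$ such that
$$\langle F(x)-F(y),x-y\rangle\ge c\,\|x-y\|_E^4,\qquad x\in D_r,\ y\in D_{r_0}. \tag{5}$$

**Proof.** Fix $s_0\in E$. As $Y$ is dense in $X$, there is $w\in Y$ with $\langle\kappa(s_0),w\rangle>3$. By continuity there are a neighbourhood $U$ of $s_0$ and $\epsilon>0$ such that
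$$\langle\mathbf k_{\tau\tau}(s,\tau),w\rangle\ge3\qquad\text{for } s\in U,\ |\tau-u(s)|\le\epsilon .$$
Choose a smooth $\chi$ that vanishes outside $U$, satisfies $0\le\chi\le1/2$, and equals $1/2$ on a smaller neighbourhood $U'$ of $s_0$.

Integration by parts in $t$ gives
$$\langle T(\chi v),w\rangle=\int_\Omega\chi v^2\;\frac14\int_{-1}^1(1-t^2)\,\langle\mathbf k_{\tau\tau}(s,m+tv),w\rangle\,dt\,ds .$$
Let $m\pm v\in D_{r_1}$, with $r_1\le r/(2\Lambda)$ so small that $|m+tv-u|\le\epsilon$ almost everywhere for $|t|\le1$. Since $\frac14\int_{-1}^1(1-t^2)dt=\frac13$, Lemma 2 yields
$$\frac12\int_{U'}v^2\le8\Lambda\sqrt{C_FG}\,\|w\|_Y .$$
Cover $E$ by finitely many sets $U'$ and take the smallest $r_1$. Writing $x=m+v$ and $y=m-v$, we have $\langle F(x)-F(y),x-y\rangle=4G$. So (5) holds for $x,y\in D_{r_1}$ with some constant $c_1>0$.

Now put $r_0=r_1/2$ and $t=r_0/(2r)$. For $x\in D_r$ and $y\in D_{r_0}$, the point $x'=y+t(x-y)$ lies in $D_{r_1}$. Monotonicity along the segment gives
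$$\langle F(x)-F(y),x-y\rangle\ge t^{-1}\langle F(x')-F(y),x'-y\rangle\ge c_1t^3\|x-y\|_E^4 .$$
This is (5). ∎

In particular, for $x$ and $y$ as in (5), we have the conditional stability estimate
$$\|x-y\|_E\le C\,\|F(x)-F(y)\|^{1/4}. \tag{6}$$

## III. WHICH INTEGRAL OPERATORS CAN BE MONOTONE

In this section $X=H^p(\Omega)$ and $Y=H^q(\Omega)\cap L^\infty(\Omega)$, where $0\le p\le q$. Any equivalent inner product on $X$ and any equivalent norm on $Y$ may be used. The Kolmogorov widths of a set $B\subset X$ are
$$d_n(B):=\inf_{\dim V\le n}\ \sup_{g\in B}\operatorname{dist}(g,V).$$

**THEOREM 2:** If $\kappa\not\equiv0$, then there is $c'>0$ such that
$$d_n(F(D_r))\ge c'\,n^{-(p+3q)/d},\qquad n\ge1 .$$

**Proof.** Let $E$ be a closed cube in the interior of $\Omega$ on which $\kappa\ne0$. Choose $2n$ disjoint subcubes of equal side comparable to $n^{-1/d}$. Let $\psi_1,\dots,\psi_{2n}$ be copies of a fixed smooth bump of height one, rescaled to these subcubes.

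Let $\dim V\le n$. The vectors $a\in[-1,1]^{2n}$ for which $\psi:=\sum a_j\psi_j$ is orthogonal to $V$ in $X$ form a nonempty polytope, cut out by at most $n$ equations. At a vertex, at least $n$ coordinates equal $\pm1$. For this $\psi$,
$$\|\psi\|_E\ge C^{-1},\qquad\|\psi\|\le Cn^{p/d},\qquad\|\psi\|_Y\le Cn^{q/d}.$$
The Sobolev bounds follow by scaling for integer orders and by interpolation otherwise.

Put $v=rC^{-1}n^{-q/d}\psi$, so that $u+v\in D_r$. By (5) and $v\perp V$,
$$c\,\|v\|_E^4\le\langle F(u+v)-F(u),v\rangle\le2\|v\|\sup_{g\in F(D_r)}\operatorname{dist}(g,V).$$
The left side is at least a constant times $n^{-4q/d}$, while $\|v\|\le r\,n^{(p-q)/d}$. The claim follows. ∎

**Corollary 1:**

(a) If $F(D_r)$ is relatively compact in $H^{2p+3q}$, then $\kappa\equiv0$. If in addition $q>d/2$, then $F$ is affine on $D_r$.

(b) If $X=L^2$ and $Y=L^\infty$ with its usual norm, then $F$ is affine on $D_r$.

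**Proof.** For $\sigma\ge p$, a relatively compact subset of $H^\sigma$ has widths $o(n^{-(\sigma-p)/d})$ in $H^p$. To see this, extend the functions to a torus and truncate their Fourier series. With $\sigma=2p+3q$, Theorem 2 forces $\kappa\equiv0$. If $q>d/2$, every interior point $x$ of $D_r$ is continuous and can serve as the centre of a smaller ball. Then $\mathbf k_{\tau\tau}(s,x(s))=0$ for all such $x$ and all $s$, which proves (a).

In (b), $F(D_r)$ lies in a multiple of the closed convex hull of a compact set of values of $\mathbf k$. So it is relatively compact in $L^2$. Applying (a) at the centres $u+\tau$, with constant $|\tau|<r$, gives $\mathbf k_{\tau\tau}(s,u(s)+\tau)=0$. ∎

The same convex hull argument shows that the hypothesis of (a) holds whenever $\mathbf k$ is continuous with values in $H^{2p+3q}$. Thus, for $p>d/2$, an operator with a $C^\infty$ kernel $k(t,s,\tau)$ can be monotone on a ball of $H^p$ only if it is affine there.

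## IV. ERROR BOUNDS FOR THE PROJECTED METHOD

Here $Y=X$, with the same norm. Let $E$, $c$ and $r_0$ be as in Theorem 1, and put
$$\epsilon_h:=\sup_{x\in D_r}\|F'(x)(I-P_h)\|,\qquad b_h:=\|(I-P_h)\hat x\|,\qquad\eta:=\delta+\epsilon_h>0 .$$
Since $\|F'(x)a\|\le C\|a\|_{L^1}$, we have $\epsilon_h\to0$ if $P_h\to I$ pointwise and $X$ is compactly embedded in $L^1$. Throughout this section we assume
$$\hat x,\ P_h\hat x\in D_{r_0},\qquad b_h\le1,\qquad\|x_0-\hat x\|\le r/4,\qquad\alpha\ge\alpha_0:=4\eta/r. \tag{7}$$

**Assumption 3:** For some $\nu\in[0,1]$ and $C_S>0$,
$$|\langle x_0-\hat x,v\rangle|\le C_S\|v\|_E^\nu\|v\|^{1-\nu},\qquad v\in X.$$

For $\nu=0$ this holds automatically. For $X=H^p(\mathbb T^d)$ and $E=\Omega$, it holds whenever $x_0-\hat x\in H^{(1+\nu)p}$. The constants below do not depend on $\delta$, $h$ or $\alpha$. They depend on $\hat x$ and $x_0$ only through $\nu$ and $C_S$.

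### A. Bounds from monotonicity alone

**THEOREM 3:** Equation (2) has a unique solution $x_\alpha^{h,\delta}$ in $D_r$, and
$$\|x_{\alpha_0}^{h,\delta}-\hat x\|_E\le(1+r^{1/4})(\eta/c)^{1/4}. \tag{8}$$
Under Assumption 3,
$$\|x_\alpha^{h,\delta}-P_h\hat x\|\le\max\{2\eta/\alpha,\ C_1\alpha^\beta\}, \tag{9}$$
with $\beta=\nu/(4+2\nu)$.

**Proof.** We follow the energy argument of [5], [7], with (5) in place of their hypotheses. First, $\|F(P_h\hat x)-f\|\le\epsilon_hb_h$, so $\|F(P_h\hat x)-f^\delta\|\le\eta$. Let $H(x)$ be the left side of (2). For $x\in D_r\cap R(P_h)$ and $e=x-P_h\hat x$, inequality (5) gives
$$\langle H(x),e\rangle\ge c\|e\|_E^4+\alpha\|e\|^2-\eta\|e\|-\alpha\langle x_0-\hat x,e\rangle. \tag{10}$$
By (7), the right side is nonnegative when $\|e\|=r/2$. Brouwer's theorem gives a zero of $H$ with $\|e\|\le r/2$. It is unique because $H$ is strongly monotone.

At this zero put $W^2:=\|e\|^2+c\|e\|_E^4/\alpha$. Then $\|e\|\le W$ and $\|e\|_E\le(\alpha/c)^{1/4}W^{1/2}$. Hence (10) gives
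$$W^2\le(\eta/\alpha)W+C_S(\alpha/c)^{\nu/4}W^{1-\nu/2},$$
and therefore
$$W\le\max\big\{2\eta/\alpha,\ (2C_S)^{2/(2+\nu)}(\alpha/c)^{\nu/(4+2\nu)}\big\}.$$
This proves (9).

Taking $\nu=0$, $C_S=r/4$ and $\alpha=\alpha_0$, we get $W\le r/2$, so $c\|e\|_E^4\le r\eta$. Applying (5) to $\hat x$ and $P_h\hat x$ gives $c\|(I-P_h)\hat x\|_E^4\le\epsilon_hb_h^2\le\eta$. These two bounds yield (8). ∎

### B. Bounds under range invariance

We now add the condition of [1, Assumption 1], required only at $\hat x$. Write $A:=F'(\hat x)$.

**Assumption 4:** There is $k_0\le1/r$ such that, for all $x\in D_r$ and $v\in X$, one has $[F'(x)-A]v=A\Phi$ for some $\Phi$ with $\|\Phi\|\le k_0\|x-\hat x\|\,\|v\|$.

**THEOREM 4:** Under Assumptions 3 and 4,
$$|\langle x_0-\hat x,v\rangle|\le C\|A^*v\|^{\nu/4}\|v\|^{1-\nu/4},\qquad v\in X, \tag{11}$$
and (9) holds with $\beta=\nu/4$.

Inequality (11) is the interpolation form of a Hölder source condition of order $\nu/4$. So a source condition is here a consequence of ordinary smoothness.

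**Proof.** For $x\in D_r$ with $\|x-\hat x\|\le r$, put $M_x:=\int_0^1F'(\hat x+t(x-\hat x))\,dt$. Assumption 4 implies $\|[F'(z)-A]^*v\|\le k_0\|z-\hat x\|\,\|A^*v\|$. Integrating along the segment, we obtain
$$\tfrac12\|A^*v\|\le\|M_x^*v\|\le\tfrac32\|A^*v\|. \tag{12}$$
For $\|v\|=r/2$, (5) and (12) give
$$c\|v\|_E^4\le\langle v,M_{\hat x+v}^*v\rangle\le\tfrac32\|A^*v\|\,\|v\| .$$
By homogeneity, $\|v\|_E^4\le6c^{-1}r^{-2}\|A^*v\|\,\|v\|^3$ for all $v\in X$. Together with Assumption 3 this proves (11).

Now let $x=x_\alpha^{h,\delta}$, $e=x-P_h\hat x$ and $M=M_x$. Note that $\|x-\hat x\|\le r/2+2r_0\le r$. Equation (2) reads
$$(P_hM+\alpha)e=P_h\big[f^\delta-f+M(I-P_h)\hat x+\alpha(x_0-\hat x)\big].$$
Let $v\in R(P_h)$ solve $(P_hM^*+\alpha)v=e$. Since $\langle M^*v,v\rangle\ge0$, we have $\|v\|\le\|e\|/\alpha$ and $\|P_hM^*v\|\le\|e\|$. Also $\|(I-P_h)M^*\|\le\epsilon_h$. As in [1, Lemma 1], it follows that
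$$\|M^*v\|\le(1+\epsilon_h/\alpha)\|e\|\le(1+r/4)\|e\| .$$
By (11) and (12),
$$\|e\|^2=\langle(P_hM+\alpha)e,v\rangle\le\eta\|v\|+\alpha|\langle x_0-\hat x,v\rangle|\le\big(\eta/\alpha+C\alpha^{\nu/4}\big)\|e\| .$$
This gives (9). ∎

### C. Choice of the parameter

The balancing principle [2] can be applied without knowing $\nu$, $c$ or $C_S$, and without knowing whether Assumption 4 holds.

1. Fix $\mu>1$ and put $\alpha_i=\mu^i\alpha_0$ for $0\le i\le N$, where $\alpha_N\ge1$.
2. Find $x_i\in D_r\cap R(P_h)$ whose residual in (2), with $\alpha=\alpha_i$, has norm at most $\eta$. The Newton iteration of [1] may be used whenever it converges.
3. Let $i_*$ be the largest $i$ such that $\|x_i-x_j\|\le6\eta/\alpha_j$ for all $j\le i$.

**THEOREM 5:** Let Assumption 3 hold with $\nu>0$. For all sufficiently small $\eta$,
$$\|x_{i_*}-\hat x\|\le C\eta^{\nu/(4+3\nu)}+b_h .$$
If Assumption 4 also holds, the exponent improves to $\nu/(4+\nu)$.

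**Proof.** Take $\beta$ from Theorem 3 or Theorem 4, and put $\alpha_*=(2\eta/C_1)^{1/(1+\beta)}$. For small $\eta$ we have $\alpha_0\le\alpha_*\le1$. Let $l$ be the largest index with $\alpha_l\le\alpha_*$, so that $\alpha_l>\alpha_*/\mu$.

Strong monotonicity gives $\|x_j-x_{\alpha_j}^{h,\delta}\|\le\eta/\alpha_j$. By (9), $\|x_j-P_h\hat x\|\le3\eta/\alpha_j$ for $j\le l$. Hence $i_*\ge l$, and
$$\|x_{i_*}-P_h\hat x\|\le9\eta/\alpha_l\le9\mu\eta/\alpha_*=C\eta^{\beta/(1+\beta)} .$$
The two values of $\beta$ give the two exponents. ∎

## V. EXAMPLES AND SHARPNESS

**EXAMPLE 1** (the test operator of [1], [4]): Let $F(x)=Kx^3$, where $K$ inverts $-d^2/dt^2$ on $(0,1)$ with Dirichlet conditions. Let $X=L^2(0,1)$. By Corollary 1(b), $F$ is not monotone on any ball of $L^\infty$ with continuous centre. Hence it is not monotone on the bounded functions in any ball of $L^2$.

The critical regularity of a monotonicity domain is $H^1$. Let $u\not\equiv0$ be smooth, so that $\kappa\not\equiv0$, and let $Y=H^q\cap L^\infty$. Since $Y$ is an algebra, $F(D_r)$ is bounded in $H^{q+2}$. For $q<1$ this space is compactly embedded in $H^{3q}$, so Corollary 1(a) excludes monotonicity on $D_r$. For $q=1$ and $u=1$, put $z=Ka$. Then
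$$\langle F'(x)a,a\rangle=3\int_0^1\big(x^2z'^2+2xx'zz'\big)\,dt .$$
Since $\|z\|_\infty\le\|z'\|_{L^2}$, this is nonnegative when $\|x-1\|_{H^1}$ is small.

One can instead change the inner product. In $X=H_0^1(0,1)$, with $\langle a,b\rangle=\int a'b'$,
$$\langle F(x)-F(y),x-y\rangle=\int_0^1(x^3-y^3)(x-y)\,dt\ge\tfrac14\|x-y\|_{L^2}^4 .$$
In this space $F$ is globally monotone, and the exponent 4 is visible directly.

In the remaining examples, $\Omega=E=\mathbb T^d$ has total measure one and $u=0$. We put $J=I-\Delta$, and $H^\sigma$ has the inner product $\int(J^{\sigma/2}a)(J^{\sigma/2}b)$. We test with
$$x_\pm:=\pm\lambda\sin(ns_1).$$

**EXAMPLE 2:** Let $X=H^p$ and $Y=H^q$, where $0\le p\le q$ and $q>d/2$. Put
$$F_1(x):=J^{-(p+q)}(x+x^2).$$
The kernel is $\tau+\tau^2$ times the fundamental solution of $J^{p+q}$ with pole at $s$. It has the required continuity, and $\kappa$ never vanishes. Since $H^q$ is an algebra, duality gives
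$$\langle F_1'(x)a,a\rangle=\langle a+2xa,a\rangle_{H^{-q}}\ge(1-C\|x\|_{H^q})\|a\|_{H^{-q}}^2 .$$
So $F_1$ is monotone on $D_r$ for small $r$.

The set $F_1(D_r)$ is bounded in $H^{2p+3q}$. Hence the exponent in Theorem 2 is attained, and compactness in Corollary 1(a) cannot be weakened to boundedness. For $\lambda$ a small multiple of $n^{-q}$,
$$\langle F_1(x_+)-F_1(x_-),x_+-x_-\rangle\asymp\lambda^2n^{-2q}\asymp\|x_+-x_-\|_E^4 .$$
Thus the exponent 4 in (5) cannot be lowered.

If $p=q$ and $r$ is small, Assumption 4 holds with $\Phi=2(x-\hat x)v/(1+2\hat x)$. In that case
$$\|F_1(x_+)-F_1(x_-)\|\asymp\lambda n^{-3p}. \tag{13}$$

**EXAMPLE 3:** Let $X=Y=H^p$ with $p>d/2$, and put
$$F_2(x):=\int_\Omega(x+x^2)\,ds+J^{-p}x^3,$$
where the first term is a constant function. Then $\kappa\equiv2$. The operator is globally monotone, because
$$\langle F_2'(x)a,a\rangle=\Big(\int a\Big)^2+2\int a\int xa+3\int x^2a^2\ge\Big(\int a+\int xa\Big)^2 .$$
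Moreover,
$$\|F_2(x_+)-F_2(x_-)\|=2\lambda^3\|J^{-p}\sin^3(ns_1)\|\asymp\lambda^3n^{-p}. \tag{14}$$

**THEOREM 6:** Let $X=Y=H^p(\mathbb T^d)$ with $p>d/2$, and let $x_0=0$. Fix $\nu\in[0,1]$ and $C_S>0$, and consider the solutions $\hat x\in D_{r_0}$ that satisfy Assumption 3. For small $\delta$, the worst case error of every reconstruction method is at least a positive constant times

- $\delta^{1/4}$ in $L^2$, for $F_1$ with $\nu=0$;
- $\delta^{\nu/(4+\nu)}$ in $X$, for $F_1$;
- $\delta^{\nu/(4+3\nu)}$ in $X$, for $F_2$.

**Proof.** Take $\lambda=\varepsilon n^{-(1+\nu)p}$ with a small fixed $\varepsilon>0$. Then $x_\pm$ belong to the class for every $n$. By (13) and (14), their exact data are at distance comparable to $n^{-(4+\nu)p}$ for $F_1$ and $n^{-(4+3\nu)p}$ for $F_2$.

Choose the least $n$ for which this distance is at most $2\delta$. The midpoint of the two exact data is then an admissible $f^\delta$ for both solutions. For one of them, the error in any given norm is at least the norm of $x_+$. This is comparable to $n^{-\nu p}$ in $X$ and to $n^{-(1+\nu)p}$ in $L^2$. Expressing $n$ in terms of $\delta$ gives the three bounds. ∎

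## VI. CONCLUSION

For the integral operators considered here, monotonicity is a much stronger hypothesis than it appears. On $L^\infty$ balls in $L^2$ it excludes nonlinearity altogether. In general it forces uniform monotonicity of order four wherever the kernel is curved. When $X$ consists of bounded functions, this gives the projected Lavrentiev method rates that are optimal over the class and need no source condition involving $F'(\hat x)$. The results are local, the constant $c$ depends on the kernel, and no estimate is claimed on the set where $\kappa$ vanishes.
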